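\documentclass[11pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\High}{\mathrm{H}}
\newcommand{\Low}{\mathrm{L}}
\newcommand{\Easy}{\mathrm{E}}
\newcommand{\Hard}{\mathrm{D}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of D1 Selection\\ under Hidden Task Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluator who knows whether a task is easy or difficult may pay to test an agent's ability before he decides whether to work. Izgarshev and Lukyanov show that when returns to effort cross, high ability is common, difficult tasks are rare, and the fee is intermediate, the only equilibrium satisfying D1 has testing on the difficult task alone. Their proof classifies all equilibria and then refines. We give a short proof without the classification. The players' choices are determined one after another, and the same four steps yield both uniqueness, mixed strategies included, and existence. Three of the original parameter inequalities are not needed.
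\end{abstract}

\section{Introduction}
\label{sec:introduction}

A student is told that the instructor has arranged a placement test. Before he sees his score, he can already draw a conclusion about the course: an easy one would not have justified the expense. Had no test been arranged, he would have had no new reason to think the course hard. The instructor, anticipating both inferences, can use the test to obtain effort that she would otherwise not get.

\citet{IL2025}, henceforth IL, build a signaling game around this idea. An evaluator knows the task, nobody knows the agent's ability, and the evaluator can buy a public diagnostic that reveals it. Effort pays for a low-ability agent on the easy task and for a high-ability agent on the difficult one. Their main theorem assumes that high ability is common, difficult tasks are rare, and the fee is intermediate. It states that exactly one Perfect Bayesian equilibrium satisfies D1, and that in it the evaluator diagnoses if and only if the task is difficult.

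Our question is how much of the equilibrium set one has to know in order to prove this. IL determine all of it. They verify separation, construct a pooling equilibrium, exclude the two other pure profiles, and exclude randomization by each type. Only then do they apply D1.

We show that none of this classification is required, because the equilibrium conditions can be solved in sequence. The easy evaluator never diagnoses. The absence of a diagnostic therefore cannot be evidence of a difficult task, and it induces no effort. This holds for \emph{every} strategy of the difficult evaluator, pure or mixed, so there is no list of profiles to go through. A diagnostic is then attributed to her, and she strictly prefers to buy it. The inequalities that force these choices also show that they are optimal, which gives existence.

The closest earlier work is IL itself, which contains the only other proof we know, and our ingredients come from there. The dominance bound for the easy type and the bound on the posterior after no diagnostic appear in the proof of their Proposition~5, the second only for an evaluator who strictly randomizes. The use of D1 is the one in the proof of their Theorem~1. What we add is the observation that, with the posterior bound applied to all strategies, these ingredients prove the theorem on their own and under weaker hypotheses. We assume none of IL's results.

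The method belongs to the literature on forward induction \citep{KM1986}. Refusing to attribute a signal to a type for whom it is dominated is a classical device \citep{MR1986,CK1987}, and D1 comes from \citet{BS1987} and \citet{CK1987}. \citet{Battigalli2006} studies iterative solution procedures for signaling games, and finds that they single out the best separating outcome in a job-market model when the types are far enough apart. Our argument is in that spirit. \citet{CS1990} prove a general uniqueness theorem for a class of monotonic signaling games, which we do not use. On the economic side, the idea that a principal's intervention can tell an agent about his task goes back at least to \citet{BT2003}.

\medskip
Section~\ref{sec:model} sets out the game. Section~\ref{sec:hidden} states the theorem and compares the two arguments. Section~\ref{sec:extensions} records IL's benchmarks and reuses the argument for continuous effort and sufficiently accurate diagnostics. Section~\ref{sec:conclusion} closes. Appendix~\ref{app:proofs} contains the proofs.

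\section{Environment}
\label{sec:model}

We keep IL's model and, as far as possible, their notation, so that the two proofs can be read side by side.

\subsection{Tasks, ability, and effort}

The task \(t\in\{\Easy,\Hard\}\) is difficult (\(\Hard\)) with probability \(\rho\in(0,1)\). Independently, ability \(\theta\in\{\Low,\High\}\) is high with probability \(\pi\in(1/2,1)\). The evaluator sees \(t\) but not \(\theta\), and the agent sees neither. The evaluator publicly chooses \(z\in\{0,1\}\). Choosing \(z=1\) costs her \(K>0\) and makes \(\theta\) public. The agent then chooses \(e\in\{0,1\}\) at cost \(ce\), where \(c>0\).

Success has probability \(p_{t\theta}+e\Delta_{t\theta}\in[0,1]\), where
\[
\Delta_{\Easy\Low}=\Delta_{\Hard\High}=a,
\qquad
\Delta_{\Easy\High}=\Delta_{\Hard\Low}=b,
\qquad 0<b<a.
\]
It is worth \(1\) to the evaluator and \(v>0\) to the agent. Put \(x=c/v\). The agent strictly prefers to work if his expected return to effort, the expectation of \(\Delta_{t\theta}\), is above \(x\), and strictly prefers not to if it is below \(x\).

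Averaged over ability, the returns on the two tasks are
\[
m_{\Easy}=(1-\pi)a+\pi b,
\qquad
m_{\Hard}=(1-\pi)b+\pi a.
\]
An undiagnosed agent who assigns probability \(\mu\) to the difficult task expects the return
\[
D_0(\mu)=(1-\mu)m_{\Easy}+\mu m_{\Hard}.
\]
This is increasing in \(\mu\), since \(m_{\Hard}-m_{\Easy}=(2\pi-1)(a-b)>0\). A diagnosed agent of ability \(\theta\) expects \(D_\theta(\mu)=(1-\mu)\Delta_{\Easy\theta}+\mu\Delta_{\Hard\theta}\).

\subsection{Equilibrium and D1}

Let \(\sigma_t\) be the probability that type \(t\) diagnoses. Let \(e_0\), \(e_{\Low}\), and \(e_{\High}\) be the probabilities that the agent works after no diagnostic, a low result, and a high result. Omitting the baseline success probability, which no choice affects, type \(t\)'s payoffs from her two actions are
\begin{equation}
\label{eq:payoffs}
U_t(0)=m_te_0,
\qquad
U_t(1)=(1-\pi)\Delta_{t\Low}e_{\Low}+\pi\Delta_{t\High}e_{\High}-K.
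\end{equation}

Write \(\mu_z\) for the probability that the agent assigns to \(\Hard\) after \(z\). As in IL, the result does not alter this belief, and \(z\) carries no information about ability. In a Perfect Bayesian equilibrium (PBE), each evaluator type maximizes \eqref{eq:payoffs}, the agent best responds to his beliefs, and \(\mu_z\) obeys Bayes' rule whenever \(z\) is on path.

Fix a PBE and an off-path action \(z\), and consider the agent's responses to \(z\), possibly mixed, that are optimal for some belief about the task. Let \(W_t\) be the set of those that give type \(t\) at least her equilibrium payoff, and \(S_t\) the set of those that give her strictly more. The PBE \emph{satisfies D1} if, at each off-path action, the agent assigns probability zero to \(t\) whenever \(W_t\subsetneq S_{t'}\) for the other type \(t'\) \citep[Definition~11.6]{FT1991}.\footnote{We apply this only when \(W_{\Easy}\) is empty and \(S_{\Hard}\) is not. Variants of the definition that treat ties differently agree in that case.}

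\subsection{Parameter region}

\begin{assumption}[Crossing incentives]
\label{ass:crossing}
\(b<x<a\).
\end{assumption}

\begin{assumption}[No effort at the prior]
\label{ass:rare}
\(D_0(\rho)<x\).
\end{assumption}

\begin{assumption}[Intermediate fee]
\label{ass:cost}
\(m_{\Easy}<K<\pi a\).
\end{assumption}

Each of these is contained in IL's assumption with the same number. IL also impose \(m_{\Easy}<x\), which follows from Assumption~\ref{ass:rare}, and the three inequalities
\begin{equation}
\label{eq:extra}
x<m_{\Hard},
\qquad
D_{\High}(\rho)<x,
\qquad
x<D_{\Low}(\rho),
\end{equation}
which we do not impose. Our region is strictly larger than theirs. For instance, \((a,b,x,\pi,\rho,K)=(0.8,\,0.2,\,0.7,\,0.9,\,0.5,\,0.4)\) satisfies Assumptions~\ref{ass:crossing}--\ref{ass:cost} but has \(D_{\Low}(\rho)=0.5<x\).

\section{Hidden task difficulty}
\label{sec:hidden}

In a signaling game, each side's best choice usually depends on the other's, so one guesses a profile and checks it. Here one choice is optimal regardless of all the others, and the rest follow from it.

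\subsection{D1 selection}

The table shows the order. Each row depends only on the rows above it, together with Bayes' rule or D1, and each uses a different hypothesis.

\begin{center}
\begin{tabular}{lll}
\toprule
Decision & Forced value & Hypothesis\\
\midrule
Easy evaluator & \(\sigma_{\Easy}=0\) & \(m_{\Easy}<K\)\\
Undiagnosed agent & \(e_0=0\) & \(D_0(\rho)<x\)\\
Diagnosed agent & \((e_{\Low},e_{\High})=(0,1)\) & \(b<x<a\)\\
Difficult evaluator & \(\sigma_{\Hard}=1\) & \(K<\pi a\)\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The one point that needs care is the diagnosed agent's belief. If a diagnostic is off path, D1 attributes it to the difficult type because she is the only type who could gain from it. That she could gain uses the second row and the inequality \(K<\pi a\).

\begin{theorem}
\label{thm:d1}
Under Assumptions~\ref{ass:crossing}--\ref{ass:cost}, exactly one PBE, pure or mixed, satisfies D1. It is
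\begin{equation}
\label{eq:separating}
(\sigma_{\Easy},\sigma_{\Hard})=(0,1),
\qquad
(\mu_0,\mu_1)=(0,1),
\qquad
(e_0,e_{\Low},e_{\High})=(0,0,1).
\end{equation}
\end{theorem}

The profile \eqref{eq:separating} is IL's separating equilibrium, and their hypotheses imply ours. Theorem~\ref{thm:d1} therefore contains their Theorem~1.

\subsection{Comparison with the original argument}

IL reach their theorem through three propositions. Proposition~3 verifies separation. Proposition~4 constructs pooling on no diagnosis and excludes pooling on diagnosis and reverse separation. Proposition~5 excludes randomization. In the course of these, the agent's response to a diagnostic is computed at three beliefs, \(\mu_1=0\), \(\mu_1=\rho\), and \(\mu_1=1\).

Our proof has no intermediate propositions, builds no other equilibrium, and has no separate argument for mixed strategies. It computes the response to a diagnostic only at \(\mu_1=1\). This is why the last two inequalities in \eqref{eq:extra}, which describe the response at \(\mu_1=\rho\), disappear. The first disappears because the agent never holds a belief above \(\rho\) after \(z=0\).

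\begin{remark}
\label{rem:byproducts}
\normalfont
The proof uses D1 only when \(\sigma_{\Hard}=0\). Hence, under Assumptions~\ref{ass:crossing}--\ref{ass:cost}, every unrefined PBE has \(\sigma_{\Easy}=0\) and \(\sigma_{\Hard}\in\{0,1\}\), so IL's no-randomization result is a by-product. Moreover, when \(\sigma_{\Hard}=0\), a diagnostic gives the easy type less than her equilibrium payoff under every response, and gives the difficult type more once it is attributed to her. Such an equilibrium fails the Intuitive Criterion of \citet{CK1987}, which can therefore replace D1 in Theorem~\ref{thm:d1}.
\end{remark}

\section{Benchmarks and extensions}
\label{sec:extensions}

Nothing in this section is needed for Theorem~\ref{thm:d1}. We first record the comparison that gives the theorem its economic meaning. We then turn to the two variants in which IL go through their classification again.

\subsection{Transparency and commitment}

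The following is due to IL (Propositions~7 and~8), whose proofs are already short. It shows where two of the inequalities in \eqref{eq:extra} come into play.

\begin{proposition}
\label{prop:benchmarks}
Let Assumptions~\ref{ass:crossing}--\ref{ass:cost} hold.
\begin{enumerate}[label=(\roman*)]
 \item If \(x<m_{\Hard}\) and the task is public, no type diagnoses.
 \item If \(D_{\High}(\rho)<x\) and the evaluator must commit in advance to a probability of diagnosis that is the same for both tasks, she chooses zero.
\end{enumerate}
\end{proposition}

\subsection{Continuous effort}

Let effort range over \([0,\bar e]\) and cost \(vxe+\kappa e^2/2\), where \(\kappa>0\) and \(v(a-x)/\kappa<\bar e\leq1\). An agent who expects the return \(q\leq a\) then chooses \(\eta(q)=(v/\kappa)\max\{q-x,0\}\). Write \(\eta_a=\eta(a)\).

\begin{theorem}
\label{thm:continuous}
With continuous effort, suppose that Assumptions~\ref{ass:crossing} and~\ref{ass:rare} hold and that \(m_{\Easy}\eta_a<K<\pi a\eta_a\). Then exactly one PBE satisfies D1. In it the evaluator diagnoses if and only if the task is difficult, and effort is \(\eta_a\) after a high result and zero otherwise.
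\end{theorem}

This contains the selection statement, part~(i), of IL's Theorem~2.

\subsection{Imperfect diagnostic feedback}

Return to binary effort, and let the diagnostic report \(h\) or \(\ell\), matching true ability with probability \(r\) for each ability level. Define
\[
A=\pi(a-x),
\qquad
B=(1-\pi)(x-b),
\qquad
\underline r=\max\left\{\frac{A}{A+B},\,\frac{B}{A+B},\,\frac{K}{\pi a}\right\}.
\]

\begin{theorem}
\label{thm:noisy}
Under Assumptions~\ref{ass:crossing}--\ref{ass:cost}, \(\underline r<1\), and for every \(r\in(\underline r,1]\) exactly one PBE satisfies D1. In it the evaluator diagnoses if and only if the task is difficult, and the agent works only after \(h\).
\end{theorem}

This contains the selection statements, parts~(i) and~(ii), of IL's Theorem~3, with an explicit accuracy bound in place of their continuity argument. We do not revisit the benchmarks in either variant.

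\section{Conclusion}
\label{sec:conclusion}

In IL's parameter region, and in the larger one studied here, the easy evaluator has a dominant action. That fact bounds the agent's belief after no diagnostic, whatever the difficult evaluator does, and the remaining choices follow in order. The selected equilibrium can thus be found and verified without describing any other. The shortcut depends on the fee being high enough to deter the easy evaluator under every rational response of the agent, and we make no claim about lower fees.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:d1}]
Consider any PBE that satisfies D1.

\emph{Step 1: the easy type does not diagnose.} Whatever the agent does, \eqref{eq:payoffs} gives
\[
U_{\Easy}(1)\leq m_{\Easy}-K<0\leq U_{\Easy}(0).
\]
Thus \(\sigma_{\Easy}=0\).

\emph{Step 2: there is no effort without a diagnostic.} By Step~1, \(z=0\) is on path, and for every \(\sigma_{\Hard}\in[0,1]\) Bayes' rule gives
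\[
\mu_0=\rho\,\frac{1-\sigma_{\Hard}}{1-\rho\sigma_{\Hard}}\leq\rho.
\]
So \(D_0(\mu_0)\leq D_0(\rho)<x\). Hence \(e_0=0\), and \(z=0\) pays both types zero.

\emph{Step 3: if \(\mu_1=1\), the difficult type diagnoses.} At this belief the return to effort is \(b<x\) for low ability and \(a>x\) for high ability. The only best response is \((e_{\Low},e_{\High})=(0,1)\), and it gives \(U_{\Hard}(1)=\pi a-K>0\).

\emph{Step 4: \(\mu_1=1\).} If \(\sigma_{\Hard}>0\), this is Bayes' rule. Otherwise \(z=1\) is off path and both equilibrium payoffs are zero. Then \(W_{\Easy}\) is empty by Step~1, while \(S_{\Hard}\) contains the response in Step~3, so D1 gives \(\mu_1=1\).

Steps~3 and~4 yield \(\sigma_{\Hard}=1\), and then \(\mu_0=0\), so the equilibrium is \eqref{eq:separating}. Conversely, the beliefs in \eqref{eq:separating} obey Bayes' rule, and the inequalities in Steps~1--3 show that every choice in it is optimal. It is therefore a PBE, and it satisfies D1 because neither action is off path.
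\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
(i) Step~1 applies to the easy type. On a public difficult task an undiagnosed agent works, so \(U_{\Hard}(0)=m_{\Hard}>m_{\Hard}-K\geq U_{\Hard}(1)\).

(ii) The belief about the task stays at \(\rho\), so the agent does not work after a high result. Diagnosing then pays at most \((1-\pi)a-K<m_{\Easy}-K<0\), and not diagnosing pays at least zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Formula \eqref{eq:payoffs} holds with \(e_0,e_{\Low},e_{\High}\) read as effort levels. No expected return exceeds \(a\), so no best response exceeds \(\eta_a\). Step~1 therefore holds for all best responses, with the bound \(U_{\Easy}(1)\leq m_{\Easy}\eta_a-K<0\). Step~2 holds because \(\eta(q)=0\) for \(q<x\). In Step~3 the only best response is \((0,\eta_a)\), and it gives \(U_{\Hard}(1)=\pi a\eta_a-K>0\). Step~4 and the converse involve only best responses and are unchanged.
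\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Since \(A,B>0\) and \(K<\pi a\), we have \(\underline r<1\). Formula \eqref{eq:payoffs} holds with \(e_\theta\) read as the probability that an agent of true ability \(\theta\) works after a diagnostic, so Steps~1 and~2 are unchanged.

For Step~3, let \(\mu_1=1\). The agent's net gain from working has the sign of \(rA-(1-r)B\) after \(h\), and the sign of \((1-r)A-rB\) after \(\ell\). For \(r>\underline r\) the first is positive and the second is negative. His only best response is thus to work after \(h\) alone, and it gives \(U_{\Hard}(1)\geq r\pi a-K>0\). Step~4 and the converse are unchanged.
\end{proof}

\end{document}
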